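# The Error Floor of Gradient Descent in Over-parameterized Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent (GD) from a small initialization completes a low-rank positive semidefinite matrix $X^\star\in\mathbb R^{d\times d}$ without knowing its rank, up to an error that depends on the initialization scale $\alpha$ and the sampling rate $p$. Previous work bounds this error from above at one stopping time. We determine it to leading order, including the constant, for a full-width factor with orthogonal initialization. With a number of observations nearly linear in $d$, GD converges to an interpolant $X_\infty$ satisfying
$$X_\infty+\frac{\alpha^2}{p}\log\frac{X_\infty}{\alpha^2}=X^\star+o\Big(\frac{\alpha^2}{p}\Big)$$
in spectral norm. The error is therefore permanent, and its size is $(1+o(1))\min\{\sigma_1,\frac{\alpha^2}{p}\log\frac{\sigma_1}{\alpha^2}\}$, where $\sigma_1=\|X^\star\|$. Its leading term is a shrinkage of the true eigenvalues, which can be removed without knowing the rank. In the range $\alpha^2\le p\sigma_1$, GD is consistent if and only if $\alpha^2\ll p\sigma_1/\log(1/p)$. The proof shows that the surplus directions of the factor store the accumulated training residual on the observed entries.

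## 1 Introduction

Symmetric matrix completion asks for a positive semidefinite (PSD) matrix $X^\star$ of rank $r$, given its entries on a random set $\Omega$ of density $p$. A standard method runs GD on
$$\min_{U\in\mathbb R^{d\times r'}}\ \frac1{4p}\big\|\mathcal P_\Omega(UU^\top-X^\star)\big\|_F^2,\tag{MC}$$
where $\mathcal P_\Omega$ sets the unobserved entries to zero. If nothing is known about $r$, one can take $r'=d$.

For $r'=r$, GD recovers $X^\star$ exactly from a spectral initialization (Ma, Wang, Chi and Chen, 2018), and in rank one from a small random initialization (Kim and Chung, 2022). Ma and Fattahi (2024) treat every $r'\ge r$. For a suitably aligned initial point of norm $\alpha\le\sqrt{\sigma_1/d}$, they bound the error at a stopping time by $\widetilde O(\alpha\sqrt{\sigma_1/p})$. In their experiments, the final error for $r'>r$ does depend on both $\alpha$ and $p$.

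The dependence on $p$ calls for an explanation. The data are noiseless, and the surplus directions of $U$ contribute eigenvalues of order at most $\alpha^2$ whatever $p$ is. An upper bound at a stopping time also leaves open whether more iterations would remove the error.

> *What is the error left by over-parameterized GD made of, why does it depend on the sampling rate, and does it ever disappear?*

### 1.1 Summary of Contributions

We answer this question for $r'=d$ with orthogonal initialization, one of the three schemes considered by Ma and Fattahi.

- **The exact error floor.** GD converges, and we identify its limit in spectral norm and on every unobserved off-diagonal entry. For small $\alpha$, the error exceeds the surplus eigenvalues by the factor $\log(\sigma_1/\alpha^2)/p$. Our remainder is small *relative to the floor*, even when the floor is an arbitrary inverse power of $d$.

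- **A sharp threshold and a correction.** We locate the scale at which recovery breaks down. It lies a factor $pd/\log(1/p)$ above the previously covered range of $\alpha^2$. On both sides of the threshold, one matrix logarithm removes the leading error.

- **A memory identity.** The surplus directions act on the training residual as a linear filter. This reduces GD to $r$ scalar recursions, and a comparison principle shows that the reduction is stable without eigenvalue gaps.

| | Search rank | Scale | Time | Error |
|---|---|---|---|---|
| Ma and Fattahi (2024) | $r\le r'\le d$ | $\alpha^2\le\sigma_1/d$ | a stopping time | at most $\widetilde O(\alpha\sqrt{\sigma_1/p})$, Frobenius |
| Theorem 1, Corollary 2 | $r'=d$ | $\alpha^2\le p\sigma_1$ | all large $t$, and $t=\infty$ | $(1+o(1))\min\{\sigma_1,\frac{\alpha^2}p\log\frac{\sigma_1}{\alpha^2}\}$, spectral |

**Notations.** The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The largest row norm is $\|\cdot\|_{2,\infty}$. The symbols $\lesssim$ and $\widetilde O$ hide a factor $\chi^C$, where $C$ is universal and $\chi$ is defined below. A subscript on $\widetilde O$ names the norm, and the default is the spectral norm.

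## 2 Problem Setup and Main Results

Let $d\ge8$ and $X^\star=V\Sigma^\star V^\top$, with $V^\top V=I_r$ and $\Sigma^\star=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_r>0)$. Put $\kappa=\sigma_1/\sigma_r$ and $\mathcal R=p^{-1}\mathcal P_\Omega$. For any orthogonal $O\in\mathbb R^{d\times d}$, the iteration is
$$U_{t+1}=(I+\eta M_t)U_t,\qquad M_t=\mathcal R(X^\star-X_t),\qquad X_t=U_tU_t^\top,\qquad U_0=\alpha O.\tag{GD}$$

**Condition 1 (Incoherence).** $\|V\|_{2,\infty}^2\le\mu r/d$.

**Condition 2 (Random sampling).** The set $\Omega$ is symmetric and has no diagonal entries. Each pair $\{i,j\}$ with $i\ne j$ is observed independently with probability $p$.

Ma and Fattahi sample ordered pairs, including diagonal ones. Discarding the diagonal and merging $(i,j)$ with $(j,i)$ turns their sample into ours, with rate $2p-p^2$. Our proof uses the absence of diagonal observations.

Define
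$$\beta=\frac{\alpha^2}p,\qquad \chi=\kappa\mu r\log\frac{d\sigma_1}{\alpha^2},\qquad \varepsilon=\eta\sigma_1+\frac1{\eta\sigma_1pd}+\sqrt p .$$
Let $\hat s_i$ be the unique positive solution of
$$\hat s_i+\beta\log(\hat s_i/\alpha^2)=\sigma_i .\tag{1}$$
Set $\hat S=\operatorname{diag}(\hat s_i)$, $\hat h=\log(\hat S/\alpha^2)$ and $\hat X=V\hat SV^\top$. Thus $X^\star-\hat X=\beta V\hat hV^\top$.

**Theorem 1 (The limit of over-parameterized GD).** *There is a universal constant $C_0$ with the following property. Assume Conditions 1 and 2, $0<\alpha^2\le p\sigma_1$, and $\delta:=\chi^{C_0}\varepsilon\le1$. With probability at least $1-d^{-3}$, the sequence $U_t$ converges to a global minimizer of (MC), and for every $t\ge3\chi^4/(\eta\sigma_1)$, including $t=\infty$:*

*(a) $\|X_t-\hat X\|\le\delta\beta$;*

*(b) $|(X_t-\hat X)_{ij}|\le\delta\beta/d$ for every $(i,j)\notin\Omega$ with $i\neq j$;*

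*(c) $\|X_t+\beta\log(X_t/\alpha^2)-X^\star\|\le\delta\beta$.*

**Corollary 2 (Error floor and threshold).** *Let $\tau=\beta\log(\sigma_1/\alpha^2)$. Along any sequence of such instances with $\delta\to0$, with probability tending to one,*
$$\|X_\infty-X^\star\|=(1+o(1))\min\{\sigma_1,\tau\},\qquad \|X_\infty-V(\Sigma^\star-\tau I)_+V^\top\|=o(\sigma_1).$$
*In particular, $\|X_\infty-X^\star\|=o(\sigma_1)$ if and only if $\alpha^2=o(p\sigma_1/\log(1/p))$.*

**Sample complexity.** Take the step size $\eta\asymp\mu r/(\sigma_1\sqrt{pd})$ of Ma and Fattahi. Then $\delta$ is small whenever $\chi^{C}/d\le p\le\chi^{-C}$ for a large constant $C$. For bounded $\kappa,\mu,r$ and polynomially small $\alpha$, this requires $d\operatorname{polylog}(d)$ observations. We have not optimized the exponents.

**Effect of over-parameterization.** By (a) and (c), the $d-r$ surplus eigenvalues of $X_\infty$ lie within a factor $e^{2\delta}$ of $\alpha^2$. They barely move, yet they lower the $i$-th signal eigenvalue by about $(\alpha^2/p)\log(\hat s_i/\alpha^2)$. At $\alpha^2=cp\sigma_1/\log(1/p)$, every component with $\sigma_i\le c\sigma_1$ is lost to leading order.

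**Removing the bias.** Part (c) gives the estimator $X_t+\beta\log(X_t/\alpha^2)$, which needs only $\alpha$ and $p$. As $\delta\to0$, its error is negligible compared with that of $X_t$. It is consistent even at $\alpha^2=p\sigma_1$, where $\|X_t\|=o(\sigma_1)$.

**Implicit regularization.** Part (c) is also the approximate optimality condition of
$$\min_{X\succ0}\ \tfrac12\|X-X^\star\|_F^2+\beta\operatorname{tr}\big(X\log(X/\alpha^2)-X\big).$$
Unregularized GD on the sample thus behaves like an entropy-penalized fit to the whole matrix, with penalty weight $\alpha^2/p$.

## 3 Proof Outline

From now on we rescale so that $\sigma_1=1$, and write $n=pd$ and $Q=I-VV^\top$.

### 3.1 Signal-residual Decomposition with Memory

Write $U_t=\alpha\Phi_tO$. Following Li, Ma and Zhang (2018) and Ma and Fattahi (2024), we track the column space of $\Phi_tV$. We use oblique coordinates:
$$G_t=V^\top\Phi_tV,\quad Z_t=V+Y_t=\Phi_tVG_t^{-1},\quad J_t=G_t^{-1}V^\top\Phi_tQ,\quad \Psi_t=(I-Z_tV^\top)\Phi_t .$$
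The proof will show that $G_t$ is invertible. We have $V^\top Y_t=0$, $V^\top\Psi_t=0$, $\Psi_tV=0$, and $\Phi_t=Z_tG_t(V^\top+J_t)+\Psi_t$.

Put $m_t=V^\top M_tZ_t$ and $N_t=(I-Z_{t+1}V^\top)M_tQ$. Then (GD) becomes
$$\begin{aligned}G_{t+1}&=(I+\eta m_t)G_t,& Y_{t+1}&=(Y_t+\eta QM_tZ_t)(I+\eta m_t)^{-1},\\ \Psi_{t+1}&=(I+\eta N_t)\Psi_t,& J_{t+1}&=J_t+\eta G_{t+1}^{-1}V^\top M_t\Psi_t,\end{aligned}\tag{2}$$
starting from $G_0=I$, $Y_0=0$, $\Psi_0=Q$, $J_0=0$. Moreover,
$$X_t=Z_t\Sigma_tZ_t^\top+Z_t\Gamma_t^\top+\Gamma_tZ_t^\top+\alpha^2B_t,\tag{3}$$
where $\Sigma_t=\alpha^2G_t(I+J_tJ_t^\top)G_t^\top$, $\Gamma_t=\alpha^2\Psi_tJ_t^\top G_t^\top$ and $B_t=\Psi_t\Psi_t^\top$.

Now write
$$B_t=I+H_t+\widetilde B_t,\qquad H_t=2\eta\sum_{k<t}M_k .$$
We will show that $\widetilde B_t$ is negligible. The matrix $H_t$ is supported on $\Omega$, so $\mathcal R$ multiplies it by $1/p$. This is how the sampling rate enters the floor. Since $\mathcal R(I)=0$,
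$$M_t=\mathcal R(D_t)-\beta H_t,\qquad D_t:=X^\star-Z_t\Sigma_tZ_t^\top-Z_t\Gamma_t^\top-\Gamma_tZ_t^\top-\alpha^2\widetilde B_t .$$
Solving this recursion gives the *memory identity*
$$M_t=\mathcal K(\mathcal R(D))_t,\qquad \mathcal K(x)_t:=x_t-2\eta\beta\sum_{k<t}q^{t-1-k}x_k,\qquad q:=1-2\eta\beta .\tag{4}$$
The filter $\mathcal K$ at most doubles the supremum of any norm, and $\mathcal K(1)_t=q^t$.

### 3.2 Reduction to Scalar Recursions

If the error terms are dropped, each eigenvalue $\sigma$ generates the recursion
$$u_t=\sigma-s_t-\beta h_t,\qquad s_{t+1}=(1+\eta u_t)^2s_t,\qquad h_{t+1}=h_t+2\eta u_t,\tag{5}$$
with $s_0=\alpha^2$ and $h_0=0$. Here $h_t\approx\log(s_t/\alpha^2)$ and $u_t\to0$, which explains (1). Let $S_t,\bar m_t,\bar h_t$ be the diagonal matrices collecting $s_t,u_t,h_t$ for $\sigma_1,\dots,\sigma_r$.

Appendix C justifies this reduction for $T=\lceil\chi^4/\eta\rceil$ steps. To control individual rows, it adapts the weakly-coupled leave-one-out method of Ma and Fattahi. The auxiliary sequences borrow their $r\times r$ coefficients from the true trajectory, and a net removes the resulting dependence. Our auxiliary sequences must also carry their own copy of $B_t$.

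### 3.3 The Slow Phase

When $\beta$ is small, the accuracy at time $T$ is too coarse to see the floor, and fitting the observations takes another $\widetilde O(1/(\eta\beta))$ steps. A net over that many steps would be too large. Appendix D therefore lets the auxiliary sequences run on their own after time $T$, and proves estimates relative to $\beta$. Appendix E passes to the limit.

## 4 Conclusion and Future Directions

With a full-width orthogonal initialization, the surplus directions fit part of every observed entry, and the signal learns only the remainder. The resulting bias is permanent and explicit, and it can be corrected.

We do not treat intermediate search ranks, Gaussian initialization, or observed diagonal entries. Theorem 1 also requires $\log(1/\alpha)$ to be at most a small power of $pd$. Beyond that range the surplus eigenvalues may spread, and we expect (1) to change.

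## Appendix A. Related Work

**Nonconvex recovery.** Leave-one-out analysis of GD for matrix completion goes back to Ma, Wang, Chi and Chen (2018); see also Chen, Liu and Li (2020). With known rank, Cai, Lu and You (2026) obtain near-optimal sample sizes for Riemannian methods. For over-parameterized sensing, Li, Ma and Zhang (2018) and Stöger and Soltanolkotabi (2021) bound the error of early-stopped GD under restricted isometry. Xiong, Ding and Du (2023) prove lower bounds on the convergence rate in that setting.

**Initialization scale.** Large initialization leads to lazy training (Chizat, Oyallon and Bach, 2019). Woodworth et al. (2020) analyze the transition out of that regime in diagonal models and study it empirically in matrix completion. Tu, Aranguri and Jacot (2024) show that lazy and active directions can coexist in linear networks. The principle that many weak directions can fit the data while acting as a penalty is known as self-induced regularization (Bartlett, Montanari and Rakhlin, 2021). Identity (4) is an instance of it.

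**Entropy penalties.** Building on Gunasekar et al. (2017), Wu and Rebeschini (2021) show that mirror descent selects the interpolant minimizing a von Neumann entropy functional. Their result transfers to factorized gradient flow when the measurements commute, which entry measurements do not. Their completion bound for mirror descent decays only as $1/\log(1/\alpha)$.

## Appendix B. Preliminaries

### B.1 Additional Notations

Let $\rho=\sqrt\varepsilon$ and $L=\log(1/\alpha^2)$. The exponents hidden in $\lesssim$ do not depend on $C_0$, which is chosen last. Hence $x\lesssim\varepsilon$ implies $x\le\rho$, and $x\lesssim\rho$ makes $x$ smaller than any fixed negative power of $\chi$. The assumptions give
$$\eta,\ \sqrt p,\ n^{-1/2}\le\varepsilon,\qquad 1/\eta\le\varepsilon n,\qquad\beta\le1,\qquad\alpha^2\le\sigma_r .$$
They also force $\chi$ and $L$ to exceed any fixed constant.

For $F,Y\in\mathbb R^{d\times r}$ and $D\in\mathbb R^{d\times d}$, define
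$$|Y|=\sqrt d\,\|Y\|_{2,\infty},\qquad \|Y\|_\diamond=\min_{Y=Y^1+Y^2}\Big(|Y^1|+\frac{\|Y^2\|_F}{\sqrt p}\Big),$$
$$\|D\|_\sharp=\max\Big\{n\max_{i\ne j}|D_{ij}|,\ \max_i|D_{ii}|\Big\}.$$
Then $\|Y\|_F\le\|Y\|_\diamond\le|Y|$, $|V|\lesssim1$ and $|QY|\lesssim|Y|$. Also $\|FY^\top\|_\sharp\le p|F||Y|$ and $\|\mathcal R(D)\|_\sharp\le\|D\|_\sharp/p$.

Let $W_{ij}=p^{-1}\mathbf 1\{(i,j)\in\Omega\}$. With $Y_{j\cdot}$ denoting a row, put
$$\xi_i(Y)=\sum_j(W_{ij}-1)V_{j\cdot}^\top Y_{j\cdot},\qquad \xi(Y)=\max_i\|\xi_i(Y)\| .$$
Finally, obtain $\Omega^{(l)}$ from $\Omega$ by independently resampling all pairs that contain $l$. It has the same law as $\Omega$ and is independent of row $l$ of $W$.

### B.2 Sampling Lemmas

**Lemma 3.** *With probability at least $1-d^{-4}$, every row of $\Omega$ has at most $2n$ entries and the following statements hold. The degree bound and parts (a), (b), (d) also hold for each $\Omega^{(l)}$.*

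*(a) If $M,\widetilde M$ are symmetric and supported on $\Omega$, then*
$$\|M\|\le2\|M\|_\sharp,\quad |MY|\le2\|M\|_\sharp|Y|,\quad\|MD\|_\sharp\le3\|M\|_\sharp\|D\|_\sharp,\quad\|M\widetilde M\|_\sharp\lesssim\varepsilon\|M\|_\sharp\|\widetilde M\|_\sharp .$$

*(b) $\|\mathcal R(FY^\top)\|_F\le2\|F\|_F\|Y\|_\diamond/\sqrt p$. If $D$ has at most $4n$ nonzero entries per row, then $\|DY\|_F\le2\sqrt p\,\|D\|_F\|Y\|_\diamond$.*

*(c) $\|(\mathcal P_\Omega-\mathcal P_{\Omega^{(l)}})D\|_F\lesssim\varepsilon\|D\|_\sharp$ for every $l$.*

*(d) $\xi(V)\lesssim\varepsilon$. For $a\in\mathbb R^{r\times r}$ with $\|a\|\lesssim1$, each of*
$$(\mathcal R-\mathcal I)(FV^\top)V,\qquad(\mathcal R-\mathcal I)(VF^\top)V,\qquad(\mathcal R-\mathcal I)(VaV^\top)F$$
*has Frobenius norm $\lesssim\varepsilon\|F\|_F$ and $|\cdot|$-norm $\lesssim\varepsilon|F|+\xi(F)$. Here $\mathcal I$ is the identity map.*

*Proof.* Chernoff's bound shows that all degrees are at most $2n$, and that any two vertices have $\lesssim pn+1\lesssim\varepsilon n$ common neighbors. The matrix Bernstein inequality gives $\|W-\mathbf1\mathbf1^\top\|\lesssim\sqrt{d/p}$ and $\xi(V)\lesssim n^{-1/2}$. These facts fail with probability at most $d^{-6}$, and we take a union bound over the $d+1$ samples.

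Part (a) follows by counting the terms in each sum, using the common-neighbor bound for the last inequality. For (b), split $Y=Y^1+Y^2$. Apply Cauchy–Schwarz row by row to $Y^1$, and submultiplicativity of the Frobenius norm to $Y^2$. The matrix in (c) has at most $8n$ nonzero entries, each at most $\|D\|_\sharp/n$ in absolute value.

The $i$-th rows of the matrices in (d) are $F_{i\cdot}\xi_i(V)$, $V_{i\cdot}\xi_i(F)^\top$ and $V_{i\cdot}a\,\xi_i(F)$. It remains to note that
$$\sum_i\|\xi_i(F)\|_F^2\le\|W-\mathbf1\mathbf1^\top\|^2\|V\|_{2,\infty}^2\|F\|_F^2\lesssim\frac dn\|F\|_F^2.\qquad\blacksquare$$

**Lemma 4 (Decoupling).** *For each $l$, let $\mathcal C_l\subset\mathbb R^{d\times r}$ be determined by $\Omega^{(l)}$ and have at most $\exp(\widetilde O(\varepsilon n))$ elements. On the event of Lemma 3, except with probability $d^{-4}$, every $Y$ with $|Y|\le\rho$ satisfies*
$$\xi(Y)\lesssim\varepsilon+p^{-1/2}\max_l\min_{Y'\in\mathcal C_l}\|Y-Y'\|_F .$$

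*Proof.* Given $Y'\in\mathcal C_l$, project each row onto the ball of radius $\rho/\sqrt d$ to obtain $Y''$. Then $\|Y-Y''\|_F\le\|Y-Y'\|_F$.

Conditionally on $\Omega^{(l)}$, the $W_{lj}$ with $j\ne l$ are independent, with mean one and variance at most $1/p$. Each $V_{j\cdot}^\top Y''_{j\cdot}$ has norm $\lesssim\rho/d$. Bernstein's inequality gives
$$\|\xi_l(Y'')\|\lesssim\rho\big(\sqrt{x/n}+x/n+1/d\big)$$
with probability at least $1-2r^2e^{-x}$. A suitable $x=\widetilde O(\varepsilon n)$ permits a union bound over $l$ and $\mathcal C_l$, and makes this bound $\widetilde O(\varepsilon)$. Finally, Cauchy–Schwarz and the degree bound give $\|\xi_l(Y-Y'')\|\lesssim\|Y-Y''\|_F/\sqrt p$. $\blacksquare$

### B.3 The Scalar Recursion

**Lemma 5.** *For $\sigma\in[\sigma_r,1]$, recursion (5) satisfies $0\le u_t\le1$ and $\alpha^2\le s_t\le\sigma$. The value $s_t$ is nondecreasing in both $t$ and $\sigma$. Moreover, $\bar h_T$ and $\log(S_T/\alpha^2)$ both equal $\hat h+\widetilde O(\varepsilon)$.*

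*Proof.* We have $u_{t+1}=u_t\big(1-2\eta\beta-\eta(2+\eta u_t)s_t\big)$. The bounds and the monotonicity in $t$ follow by induction.

As in (4), $u_t=\sigma q^t-\mathcal K(s)_t$. Thus $s_{t+1}=(1+\eta(a_t-s_t))^2s_t$, where $a_t\in[0,1]$ is a nonnegative combination of $\sigma,s_0,\dots,s_{t-1}$. This expression increases in both $a_t$ and $s_t$ on $[0,1]^2$, which gives monotonicity in $\sigma$.

Let $\ell_t=\log(s_t/\alpha^2)$. Then $(1-\eta)h_t\le\ell_t\le h_t$, so $h_t\le2L$. Summing $\sigma=u_k+s_k+\beta h_k$ gives
$$\sigma\eta T\le L+2L\eta\sum_{k<T}(s_k+\beta).$$
Therefore $u_T\le\exp(1-\sigma\eta T/L)\le\alpha^2/d\le\beta\eta$. If $\hat s$ solves (1) for $\sigma$, then
$$(\hat s-s_T)+\beta\big(\log(\hat s/\alpha^2)-\ell_T\big)=u_T+\beta(h_T-\ell_T)\in[0,3L\beta\eta].$$
The two terms on the left have the same sign, which proves the last claim. $\blacksquare$

**Lemma 6 (Comparison).** *Let $(s,u)$ and $(s^\circ,u^\circ)$ solve (5) for $\sigma\ge\sigma^\circ$ in $[\sigma_r,1]$. We also allow $s^\circ=u^\circ=\sigma^\circ=0$. Let $\gamma_t\in[1,2]$. In any normed space, if $\theta_0=0$ and*
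$$\theta_{t+1}=\theta_t-\eta\big[(u_t-u_t^\circ)\theta_t+\gamma_t\mathcal K(s\theta)_t\big]+\eta f_t,$$
*then $\|\theta_t\|\le\eta\sum_{k<t}\|f_k\|$.*

*Proof.* The coefficients of $\theta_0,\dots,\theta_t$ on the right are nonnegative. Their sum is
$$1-\eta\big[(\sigma-\sigma^\circ)q^t+\mathcal K(s^\circ)_t+(\gamma_t-1)\mathcal K(s)_t\big].$$
This is at most one, because $\mathcal K$ maps nonnegative nondecreasing sequences to nonnegative sequences. The claim follows by induction. $\blacksquare$

## Appendix C. Proofs for the Learning Phase

Fix $l$, and let $\mathcal R'=p^{-1}\mathcal P_{\Omega^{(l)}}$. A *control* is a sequence $(m'_t,\Sigma'_t)_{t\le T}$ taken from fixed minimal $d^{-1}$-nets of the $r\times r$ matrices, respectively the symmetric ones, of norm at most $2$. There are $\exp(\widetilde O(T))\le\exp(\widetilde O(\varepsilon n))$ controls.

Each control defines an auxiliary sequence, with $Y'_0=0$, $B'_0=Q$ and $Z'_t=V+Y'_t$:
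$$\begin{aligned}M'_t&=\mathcal R'(X^\star-Z'_t\Sigma'_tZ_t'^\top-\alpha^2B'_t),\\ Y'_{t+1}&=(Y'_t+\eta QM'_tZ'_t)(I+\eta m'_t)^{-1},\\ B'_{t+1}&=(I+\eta QM'_tQ)B'_t(I+\eta QM'_tQ).\end{aligned}$$
Let $\mathcal C_l$ consist of all the $Y'_t$, together with the matrices $F'_t/w_t$ of Appendix D when that appendix applies, over all controls. We work on the events of Lemmas 3 and 4. The rest of the argument is deterministic.

Choose the control nearest to the true $(m_t,\Sigma_t)$. The prefix $\Delta$ denotes a true quantity minus its primed version, and all bounds on such differences hold for every $l$. Using the Cholesky factorization, write
$$\alpha^2G_tG_t^\top=\Lambda_tS_t\Lambda_t^\top,\qquad\Lambda_t=I+\Theta_t,$$
where $\Lambda_t$ is lower triangular with positive diagonal.

**Proposition 7.** *For $t\le T$, each of*
$$\|M_t-\mathcal R(V\bar m_tV^\top)\|_\sharp,\quad|Y_t|,\quad\|\Theta_t\|,\quad\|\Delta M_t\|_F,\quad\|\Delta Y_t\|_F/\sqrt p\tag{6}$$
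*is $\widetilde O(\varepsilon)$. So are $\|\widetilde B_t\|_\sharp$, $\|\Psi_t-Q\|$, $\|J_t\|$, $\|\Delta B_t\|_F$, $|\Gamma_t|/\sqrt\beta$ and $\|\Gamma_t\|_F/\alpha$.*

*Proof.* Assume that the quantities (6) are at most $\rho$ at all times $k<t$. From this assumption alone, we show that they are $\widetilde O(\varepsilon)$ through time $t$. This closes the induction, and the hidden constants do not grow with $t$. We use $\eta T\lesssim1$ and $\rho^2=\varepsilon$ throughout.

For $k<t$, Lemma 3(a,d) gives $\|M_k\|_\sharp\lesssim1$ and
$$\|M_k-V\bar m_kV^\top\|,\quad|QM_kV|,\quad\|m_k-\bar m_k\|\lesssim\rho .$$
Since $\bar m_k\succeq0$, the matrix $G_{k+1}$ is invertible and $\|G_{k+1}^{-1}\|\le2$. Also $\|\alpha G_k\|\le2$.

**Step 1: the surplus directions.** For $j<k$, the entries of $N_j-M_j=-M_jVV^\top-Z_{j+1}(QM_jV)^\top$ are $\widetilde O(1/d)$. Hence $N_j$ and $N_j^\top$ have entries $\widetilde O(1/n)$, absolute row sums $\widetilde O(1)$, and row norms $\widetilde O(n^{-1/2})$. Moreover, $\nu:=\max_{j<k}\|N_j\|\lesssim\rho$.

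Let $\Pi_k=(I+\eta N_{k-1})\cdots(I+\eta N_0)$. Since $\Pi_kV=V$, we have $\Psi_k\Psi_j^\top=\Pi_k\Pi_j^\top-VV^\top$. Expand $\Pi_k\Pi_k^\top$ into products of the $N_j$ and their transposes. The products of length $b$ have total weight at most $(2\eta T)^b$.

- Those of length one sum to $H_k+\widetilde O_\sharp(p)$.
- Those of length two are $\widetilde O_\sharp(\varepsilon)$ by Lemma 3(a). The terms involving some $N_j-M_j$ have entries $\widetilde O(1/d)$.
- Those of length three are also $\widetilde O_\sharp(\varepsilon)$, by the entry and row-sum bounds on the extra factor.
- Those of length $b\ge4$ have entries $\widetilde O(1/n)\,\nu^{b-2}$. Here we use a row of the first factor, a column of the last, and spectral norms in between.

Summing gives $\|\widetilde B_k\|_\sharp\lesssim\varepsilon$.

Next, (2) gives
$$\|J_k\|+\|\Gamma_k\|_F/\alpha\lesssim\max_{j<k}\|QM_jV\|\lesssim\rho\tag{7}$$
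and
$$\Gamma_k=\alpha\eta\sum_{j<k}\Pi_k\Pi_j^\top(QM_jV)\,G_{j+1}^{-\top}(\alpha G_k)^\top .$$
Expand $\Pi_k\Pi_j^\top$ again. Products of length at most one contribute $\widetilde O(\alpha\rho)$ to $|\Gamma_k|$. The longer products sum to a matrix with row norms $\widetilde O(\rho/\sqrt n)$, so they contribute $\widetilde O(\alpha\rho^2/\sqrt p)$. Thus $|\Gamma_k|\lesssim\sqrt\beta\,\varepsilon$.

**Step 2: linearization.** By (7), $\Sigma_k=S_k+\Theta_kS_k+S_k\Theta_k^\top+\widetilde O(\varepsilon)$. Put
$$a_k=\bar m_k-\mathcal K(\Theta S+S\Theta^\top)_k,\qquad\bar Y_k=\mathcal K(YS)_k .$$
Since $\mathcal K(\Sigma^\star-S)=\bar m$, identity (4) and Step 1 yield
$$M_k=\mathcal R(Va_kV^\top-\bar Y_kV^\top-V\bar Y_k^\top)+\widetilde O_\sharp(\varepsilon).\tag{8}$$
The remainder is supported on $\Omega$. Multiply by $Z_k$ and use $V^\top Y_j=0$ together with Lemma 3(a,d). This gives $M_kZ_k=Va_k-\bar Y_k+e_k$, where
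$$\|e_k\|_F\lesssim\varepsilon,\qquad|e_k|\lesssim\varepsilon+\max_{j\le k}\xi(Y_j).\tag{9}$$
Consequently $m_k=a_k+\widetilde O(\varepsilon)$, and
$$Y_{k+1}=Y_k-\eta\big(Y_k\bar m_k+\mathcal K(YS)_k\big)+\eta f_k,\tag{10}$$
where $f_k$ also satisfies the bounds (9).

Apply Lemma 6 to each column, with $\sigma^\circ=0$ and $\gamma_k=1$. We obtain $\|Y_k\|_F\lesssim\varepsilon$ for $k\le t$. Hence $\|QM_kV\|\lesssim\varepsilon$ for $k<t$, and the bound (7) improves to $\widetilde O(\varepsilon)$.

**Step 3: the signal eigenvalues.** Define $\Xi$ by
$$I+\eta\Xi=\Lambda_k^{-1}(I+\eta m_k)\Lambda_k(I+\eta\bar m_k)^{-1}.$$
By Step 2,
$$\Xi=-\mathcal K(\Theta S+S\Theta^\top)_k+\bar m_k\Theta_k-\Theta_k\bar m_k+\widetilde O(\varepsilon).$$
For $0\le x\le\eta$, let $C(x)$ be lower triangular with positive diagonal and
$$C(x)S_{k+1}C(x)^\top=(I+x\Xi)S_{k+1}(I+x\Xi)^\top .$$
Then $\Lambda_{k+1}=\Lambda_kC(\eta)$. Differentiation gives
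$$C^{-1}\dot C=\pi\big(C^{-1}\Xi(I+x\Xi)^{-1}C\big).$$
Here $\pi(A)$ is lower triangular, with $\pi(A)_{ii}=A_{ii}$ and $\pi(A)_{ji}=A_{ji}+(s_{j,k+1}/s_{i,k+1})A_{ij}$ for $j>i$, and $s_{i,k}$ is the $i$-th diagonal entry of $S_k$.

These ratios are at most one by Lemma 5. So $\pi$ is bounded however ill-conditioned $S_{k+1}$ is, and
$$\Theta_{k+1}=\Theta_k+\eta\pi(\Xi)+\widetilde O(\eta\varepsilon).$$
For $j\ge i$, the $(j,i)$ entry of this recursion has the form in Lemma 6, with $\sigma=\sigma_i$, $\sigma^\circ=\sigma_j$ and $\gamma_k=1+s_{j,k+1}/s_{i,k+1}$. Hence $\|\Theta_k\|\lesssim\varepsilon$ for $k\le t$.

**Step 4: the auxiliary sequences.** The induction hypothesis gives $\|Y'_k\|_\diamond\le2\rho$. Since $N_j=QM_jQ-Y_{j+1}V^\top M_jQ$, Lemma 3(b) gives, for $j<k$,
$$N_j-QM'_jQ=\Delta M_j+\widetilde O_F(\varepsilon).$$
Both $N_j$ and $QM'_jQ$ annihilate $V$ and have spectral norm $\widetilde O(\rho)$. Telescoping the products that define $B_k$ and $B'_k$ therefore gives
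$$\Delta B_k=2\eta\sum_{j<k}\Delta M_j+\widetilde O_F(\varepsilon).\tag{11}$$
Equivalently, $\|\Delta\widetilde B_k\|_F\lesssim\varepsilon$.

The auxiliary sequence satisfies (4) with $\mathcal R'$ and $\Gamma'=0$. Thus
$$\Delta M=\mathcal K\big((\mathcal R-\mathcal R')D+\mathcal R'\Delta D\big).$$
The first term is $\widetilde O_F(\varepsilon)$ by Lemma 3(c), since $\|D_k\|_\sharp\lesssim p$. The contributions of $\Delta\widetilde B$ and $\Gamma$ are $\widetilde O_F(\varepsilon)$ by (11), the improved (7), and Lemma 3(b). For the remaining part, write
$$\Delta(Z\Sigma Z^\top)=\Delta Y\,\Sigma Z^\top+Z'\Sigma\,\Delta Y^\top+Z'\Delta\Sigma\,Z'^\top .$$
Lemma 3(b) and $\|\Delta\Sigma\|\le1/d$ give
$$\Delta M_k=-\mathcal R'(\Delta\bar Y_kV^\top+V\Delta\bar Y_k^\top)+\widetilde O_F(\varepsilon),\qquad\Delta\bar Y:=\mathcal K(\Delta Y\,S).\tag{12}$$
The remainder is supported on $\Omega\cup\Omega^{(l)}$. By Lemma 3(b,d),
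$$Q\,\Delta(M_kZ_k)=Q\,\Delta M_kV+Q\,\Delta M_kY'_k+QM_k\,\Delta Y_k=-\Delta\bar Y_k+\widetilde O_F(\varepsilon\sqrt p).$$
Also $\|\Delta m_k\|\le1/d\le\varepsilon\sqrt p$. So $\Delta Y$ satisfies (10) with forcing $\widetilde O_F(\varepsilon\sqrt p)$. Lemma 6 yields $\|\Delta Y_k\|_F\lesssim\varepsilon\sqrt p$ for $k\le t$.

**Step 5: individual rows.** Lemma 4 now gives $\xi(Y_k)\lesssim\varepsilon$ for $k<t$. Applying Lemma 6 to each entry of (10) gives $|Y_k|\lesssim\varepsilon$ for $k\le t$.

Step 1, (8), (11) and (12) at time $k$ use $M$ and $\Delta M$ only at earlier times. They therefore hold at $k=t$ as well. Equations (8) and (12) bound the two remaining quantities in (6), which closes the induction. The other claims follow from Step 1, (7) and (11), now with $\nu\lesssim\varepsilon$. $\blacksquare$

## Appendix D. Proofs for the Slow Phase

In this appendix assume $\beta<\chi^{-2}$. Then $\hat S\succeq(\sigma_r/2)I$, and $\|\Sigma_T^{-1}\|\lesssim1$ by Lemma 5 and Proposition 7. Set
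$$T'=2T+\lceil\chi^2/(\eta\beta)\rceil,\qquad w_t=\beta+(1-\eta\sigma_r/4)^{t-T}.$$
Then $\eta\sum_{t=T}^{T'}w_t\lesssim1$, and $w_t\le2\beta$ for $t\ge2T$. Also $\log T'\lesssim1$, so $\mathcal C_l$ has the size required in Lemma 4.

At time $T$ we absorb the cross term of (3) into the signal. Put
$$A_T=(Z_T+\Gamma_T\Sigma_T^{-1})\,\Sigma_T\,(Z_T+\Gamma_T\Sigma_T^{-1})^\top,$$
and subtract $\alpha^{-2}\Gamma_T\Sigma_T^{-1}\Gamma_T^\top$ from $B_T$. By Proposition 7, this changes $B_T$ by $\widetilde O(\varepsilon)$ in both $\|\cdot\|_\sharp$ and $\|\cdot\|_F$.

For $t\ge T$, update each of $A_t$ and $B_t$ by $D\mapsto(I+\eta M_t)D(I+\eta M_t)$. Then $X_t=A_t+\alpha^2B_t$ and $\operatorname{rank}A_t\le r$. We keep the notation $\widetilde B_t=B_t-I-H_t$. The auxiliary sequence starts from $A'_T=Z'_T\Sigma'_TZ_T'^\top$ and $B'_T$, and follows the same rule with $M'_t=\mathcal R'(X^\star-A'_t-\alpha^2B'_t)$.

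Define the following quantities and their primed versions:
$$F_t=(A_t-\hat X)V,\qquad E_t=\mathcal P_\Omega(p^{-1}V\hat hV^\top-B_t),\qquad y_t=\beta E_tV-F_t .$$
Whenever $V^\top A_tV=\hat S+V^\top F_t$ is invertible, we have the exact identities
$$\begin{aligned}M_t&=\beta E_t-\mathcal R(A_t-\hat X),\\ A_t-\hat X&=F_tV^\top+V(QF_t)^\top+QF_t(\hat S+V^\top F_t)^{-1}(QF_t)^\top .\end{aligned}\tag{13}$$

**Proposition 8.** *For $T\le t\le T'$, each of*
$$|F_t|/w_t,\qquad\|E_t\|_\sharp,\qquad\|\Delta F_t\|_F/(\sqrt p\,w_t),\qquad\|\Delta B_t\|_F\tag{14}$$
*is $\widetilde O(\varepsilon)$. So are $\|M_t\|_\sharp/w_t$ and $\|\widetilde B_t\|_\sharp$.*

*Proof.* At time $T$ we have
$$F_T=Z_T\Sigma_T+\Gamma_T-V\hat S,\qquad F'_T=Z'_T\Sigma'_T-V\hat S,\qquad H_T=\mathcal R(V\bar h_TV^\top)+\widetilde O_\sharp(\varepsilon).$$
The claims at $T$ follow from Proposition 7 and Lemma 5. Now assume that the quantities (14) are at most $\rho$ for $T\le k<t$. By (13), $\|M_k\|_\sharp\lesssim\rho w_k$. Hence $\|H_k\|_\sharp\lesssim1$ and $\|B_k-Q\|\lesssim\rho$.

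**Step 1: linearization.** We have
$$\widetilde B_{k+1}=(I+\eta M_k)\widetilde B_k(I+\eta M_k)+\eta(M_kH_k+H_kM_k)+\eta^2M_k(I+H_k)M_k .$$
Lemma 3(a) and the bound on $\eta\sum w_k$ give $\|\widetilde B_{k+1}\|_\sharp\lesssim\varepsilon$ and $\|\widetilde B_{k+1}-\widetilde B_k\|_\sharp\lesssim\eta\varepsilon w_k$.

Let $\mathcal S(y)=y\hat S+\hat Xy$. Define remainders by
$$\begin{aligned}E_{k+1}&=E_k-2\eta M_k+\eta e^1_k,\\ F_{k+1}&=F_k+\eta\mathcal S(M_kV)+\eta e^2_k,\\ M_kV&=y_k+e^3_k .\end{aligned}\tag{15}$$
Explicitly,
$$\begin{aligned}\eta e^1_k&=-\mathcal P_\Omega(\widetilde B_{k+1}-\widetilde B_k),\\ e^2_k&=M_kF_k+(A_k-\hat X)M_kV+\eta M_kA_kM_kV,\\ e^3_k&=-(\mathcal R-\mathcal I)(A_k-\hat X)V .\end{aligned}$$
By (13) and Lemma 3,
$$\|e^1_k\|_\sharp,\ |e^2_k|,\ \|e^3_k\|_F\lesssim\varepsilon w_k,\qquad|e^3_k|\lesssim\varepsilon w_k+\xi(F_k).$$

**Step 2: contraction.** Equations (15) imply
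$$\begin{aligned}y_{k+1}&=y_k-\eta(2\beta+\mathcal S)(y_k+e^3_k)+\eta(\beta e^1_kV-e^2_k),\\ E_{k+1}V&=E_kV-2\eta(y_k+e^3_k)+\eta e^1_kV .\end{aligned}\tag{16}$$
The map $\mathcal S$ is self-adjoint with spectrum in $[\sigma_r/2,2]$, while $w_{k+1}\ge(1-\eta\sigma_r/4)w_k$. The first line therefore gives $\|y_k\|_F\lesssim\varepsilon w_k$ for $k\le t$. Summing the second line gives $\|E_kV\|_F\lesssim\varepsilon$. Hence $F_k=\beta E_kV-y_k=\widetilde O_F(\varepsilon w_k)$.

**Step 3: the auxiliary sequences.** Lemma 3(c) gives $\|\Delta E_k\|_F\lesssim\varepsilon+\|\Delta B_k\|_F$. The induction hypothesis gives $\|F'_k\|_\diamond\le2\rho w_k$. Subtracting the two versions of (13) and using Lemma 3(b,c),
$$\Delta M_k=\beta\Delta E_k-\mathcal R'\big(\Delta F_kV^\top+V(Q\Delta F_k)^\top\big)+\widetilde O_F(\varepsilon w_k).\tag{17}$$
In particular,
$$\|\Delta M_k\|_F,\ \|M'_k\|\lesssim\rho w_k,\qquad\|\Delta M_kV\|_F,\ \|\Delta A_k\|_F\lesssim\rho\sqrt p\,w_k .$$
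Multiplying (17) by $V$ and using Lemma 3(b,d) gives $\|\Delta e^3_k\|_F\lesssim\varepsilon\sqrt p\,w_k$.

The same bound holds for $\Delta e^2_k$. Indeed, dropping the index,
$$\Delta e^2=\Delta M\,F'+M\Delta F+\Delta A\,MV+(A'-\hat X)\Delta M\,V+\eta\,\Delta M\,AMV+\eta M'\Delta(AMV),$$
and each term is $\widetilde O_F(\rho^2\sqrt p\,w_k)$ by the preceding bounds and Lemma 3(b).

Since $B_k=I-VV^\top+\widetilde O(\rho)$, we also have
$$\Delta B_{k+1}=\Delta B_k+2\eta\Delta M_k+\widetilde O_F(\eta\varepsilon w_k).\tag{18}$$
Together with Lemma 3(c), this gives $\|\Delta e^1_k\|_F\lesssim\varepsilon w_k$. Lemma 3(b) then gives $\|\Delta e^1_kV\|_F\lesssim\varepsilon\sqrt p\,w_k$.

The differences thus satisfy (16) with forcing $\widetilde O_F(\varepsilon\sqrt p\,w_k)$. Their initial values $\Delta y_T$ and $\Delta E_TV$ are $\widetilde O_F(\varepsilon\sqrt p)$. The argument of Step 2 gives $\|\Delta F_k\|_F\lesssim\varepsilon\sqrt p\,w_k$ for $k\le t$.

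Now (15) and (17) give $\Delta E_{k+1}=q\Delta E_k+\widetilde O_F(\eta\varepsilon w_k)$. Hence $\|\Delta E_k\|_F\lesssim\varepsilon$ and $\|\Delta M_k\|_F\lesssim\varepsilon w_k$. Summing (18) yields $\|\Delta B_t\|_F\lesssim\varepsilon$.

**Step 4: individual rows.** Lemma 4, applied to $F_k/w_k$, gives $\xi(F_k)\lesssim\varepsilon w_k$ for $k<t$. Step 2 gives $|\hat Xy_k|\lesssim\|y_k\|_F\lesssim\varepsilon w_k$. So (16) reads $y_{k+1}=y_k(qI-\eta\hat S)$, up to a term of $|\cdot|$-norm $\widetilde O(\eta\varepsilon w_k)$. Repeating Step 2 in the norm $|\cdot|$ gives $|F_k|\lesssim\varepsilon w_k$ for $k\le t$.

Finally, (13) and (15) give $E_{k+1}=qE_k+\widetilde O_\sharp(\eta\varepsilon w_k)$. Thus $\|E_t\|_\sharp\lesssim\varepsilon$ and $\|M_t\|_\sharp\lesssim\varepsilon w_t$, which closes the induction. $\blacksquare$

## Appendix E. Proofs for Main Results

### E.1 Proof of Theorem 1

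Set $(t_0,t_1)=(0,T)$ if $\beta\ge\chi^{-2}$, and $(t_0,t_1)=(2T,T')$ otherwise. In both cases $t_1-t_0\ge\chi^2/(\eta\beta)$.

**Step 1: convergence.** On $[t_0,t_1]$, Propositions 7 and 8 give
$$X_t\succeq0.9\alpha^2I,\qquad\|X_t\|_\sharp\lesssim p,\qquad\|M_t\|_\sharp\lesssim\beta .\tag{19}$$
The first bound holds because $M_t\succeq-\widetilde O(\varepsilon)I$ up to time $T$, and $\eta\sum_{T\le t<t_1}\|M_t\|\lesssim\varepsilon$.

The training residual obeys
$$M_{t+1}=M_t-\eta\mathcal A_t(M_t)-\eta^2\mathcal R(M_tX_tM_t),\qquad\mathcal A_t(D)=\mathcal R(DX_t+X_tD).$$
On symmetric matrices $D$ supported on $\Omega$, the map $\mathcal A_t$ is self-adjoint. If $X_t\succeq\alpha^2I/2$, then
$$\langle D,\mathcal A_t(D)\rangle=\tfrac2p\operatorname{tr}(DX_tD)\ge\beta\|D\|_F^2 .$$
For upper bounds, split $X_t$ into its diagonal, which has norm $\widetilde O(p)$, and the rest, which has entries $\widetilde O(1/d)$. The latter contributes $\widetilde O(\sqrt n\|D_{i\cdot}\|/d)$ to each entry in row $i$ of $DX_t$. The degree bound then gives
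$$\|\mathcal R(DX_t)\|_F\lesssim\|D\|_F,\qquad\|\mathcal R(DX_tM_t)\|_F\lesssim\|M_t\|_\sharp\|D\|_F .$$
Therefore
$$\|M_{t+1}\|_F\le(1-\eta\beta/2)\|M_t\|_F .\tag{20}$$
This remains true if (19) is weakened by replacing $0.9$ with $1/2$ and doubling the other two bounds.

It follows that $\|M_{t_1}\|_F\le de^{-\chi^2/2}$. As long as (20) continues to hold after $t_1$,
$$\eta\sum_{k=t_1}^{t}\|M_k\|_F\le(\alpha^2/d)^{10},\qquad\|X_{t+1}-X_{t_1}\|\le(\alpha^2/d)^9 .\tag{21}$$
These estimates preserve the weakened form of (19). By induction, (20) and (21) hold for all $t\ge t_1$. Hence $U_t$ converges and $M_t\to0$, so the limit is a global minimizer.

**Step 2: parts (a) and (b).** We claim that all entries of $X_t-\hat X-\alpha^2B_t$ are $\widetilde O(\beta\varepsilon/d)$ at the following times.

- If $\beta\ge\chi^{-2}$, this holds at $t=T$, by (3), Lemma 5 and Proposition 7.
- Otherwise it holds for $2T\le t\le T'$, by (13) and Proposition 8.

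At these times $\|\alpha^2B_t\|\le2\beta p$. Since $H_t$ vanishes outside $\Omega$, the unobserved off-diagonal entries of $\alpha^2B_t$ are $\widetilde O(\alpha^2\varepsilon/n)=\widetilde O(\beta\varepsilon/d)$. This proves (a) and (b) at these times, and (21) extends them to all later times. Note that $2T\le3\chi^4/\eta$.

**Step 3: part (c).** We have the factorization
$$\Phi_T=(Z_TV^\top+\Psi_T)\,(VG_TV^\top+Q)\,(I+VJ_T).$$
The outer factors are $I+\widetilde O(\varepsilon)$, and so is $\Phi_t\Phi_T^{-1}$ for every $t\ge T$. By Lemma 5 and the bound on $\Theta_T$, there is a matrix $P=I+\widetilde O(\varepsilon)$ such that
$$(1-\widetilde O(\varepsilon))\,Pe^{V\hat hV^\top}P^\top\preceq X_t/\alpha^2\preceq(1+\widetilde O(\varepsilon))\,Pe^{V\hat hV^\top}P^\top .$$

Join $I$ to $P$ by a segment $P_x$, $0\le x\le1$, and put $D_x=P_xe^{V\hat hV^\top}P_x^\top$. Then $\dot D_x=\Xi_xD_x+D_x\Xi_x^\top$ with $\|\Xi_x\|\lesssim\varepsilon$. The spectrum of $D_x$ lies in $[1/2,b]$, where $b=2/\alpha^2$. Hence
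$$\Big\|\frac{d}{dx}\log D_x\Big\|=\Big\|\int_0^\infty(D_x+z)^{-1}\dot D_x(D_x+z)^{-1}dz\Big\|\le2\|\Xi_x\|\int_0^\infty\frac{b\,dz}{(z+\frac12)(z+b)}\lesssim\varepsilon .$$
Since the logarithm is operator monotone, $\log(X_t/\alpha^2)=V\hat hV^\top+\widetilde O(\varepsilon)$. Combining this with Step 2 and $X^\star=\hat X+\beta V\hat hV^\top$ proves (c). $\blacksquare$

### E.2 Proof of Corollary 2

Since $\sqrt p\le\delta\to0$, we have $L\ge\log(1/p)\to\infty$. Equation (1) gives $\hat s_i\ge(\sigma_i-\tau)_+$, where $\tau=\beta L$.

For each $i$, either $\hat s_i\le1/L$, or
$$\beta(L-\log L)\le\sigma_i-\hat s_i\le\min\{1,\beta L\}.$$
In both cases $\hat s_i=(\sigma_i-\tau)_++O(\log L/L)$. For $i=1$, both cases also give
$$1-\hat s_1=\big(1-O(\log L/L)\big)\min\{1,\tau\}.$$

Now $\|X^\star-\hat X\|=1-\hat s_1$, and $\delta\beta\le\delta\min\{1,\tau\}$. Theorem 1(a) therefore gives the two displayed claims. Finally, $\tau=\beta\log(1/p)+\beta\log(1/\beta)$ tends to zero if and only if $\beta\log(1/p)$ does. $\blacksquare$
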